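# Two-thirds dividing: Nearly optimal update ranks for the divide-and-conquer eigenvalue decomposition of real symmetric HSS matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ real symmetric matrix in a hierarchically semiseparable (HSS) form of rank $r$, superfast divide-and-conquer eigensolvers such as SuperDC [Ou and Xia, arXiv:2108.04209] remove a low-rank update at each nonleaf node of a tree. They then solve one secular equation per unit of rank. We ask how small these ranks can be when the updates are chosen together. For a perfect binary tree of depth $L\ge2$ with equal leaves, let $\nu$ be the sum over the levels of the average update rank. SuperDC has $\nu=rL$ when the generators are $r\times r$. We show that $\nu\le\frac23rL+\frac14r$ is attainable for every such matrix, if the updates may be indefinite and the matrix is first replaced by a well-conditioned Möbius transform with the same eigenvectors. With leaves of size $O(r)$, the new dividing stage costs $O(r^2n)$ operations, and a suitable transform keeps its norm growth at $O(n)$. Conversely, for almost all generators, every dividing along the same tree has $\nu\ge(\frac23r-\frac16)L+\frac16r$, so the constant $2/3$ is optimal. Without deflation and as $r,L\to\infty$, the leading storage and flop counts of the conquering stage are multiplied by at most $2/3$ and $4/9$. No saving is possible in the worst case for complex Hermitian matrices, or for the positive semidefinite updates that SuperDC uses. All results are for exact arithmetic.

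## 1. Introduction

This paper concerns the computation of all eigenvalues and eigenvectors of an $n\times n$ real symmetric matrix $A$ whose off-diagonal blocks have rank at most $r$. We suppose $A$ is given in a hierarchically semiseparable (HSS) form [16]. Banded matrices have such forms, and many kernel matrices and discretized integral operators are well approximated by them.

Divide-and-conquer eigensolvers were first designed for tridiagonal matrices [6, 10] and later extended to banded and semiseparable ones [1, 5]. Vogel, Xia, Cauley, and Balakrishnan [15] treated HSS matrices and reached nearly linear complexity with the fast multipole method (FMM) [9]. They split each diagonal block with an update of rank $r$, where the obvious splitting needs rank $2r$. The SuperDC eigensolver of Ou and Xia [13] balances this update, which bounds the norm growth linearly in $n$. It also lowers the update rank to the smaller dimension of the coupling generator. SuperDC needs $O(r^2n\log^2n)$ flops and $O(rn\log n)$ storage, and both counts are governed by the update ranks.

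The rank minimization in [13] treats one node at a time. This leaves the following issues.

1. An update of minimal rank $k$ still has $k(k+1)/2$ free parameters. They alter the off-diagonal blocks at all lower levels and might be used to reduce later ranks. However, the two children of a node compete for the same parameters.
2. Parameters chosen for this purpose are no longer available for balancing. They may be very large, or a finite choice may not exist.
3. An update of nonminimal rank, or one that does not preserve the HSS bases, might pay for itself further down. To our knowledge, no lower bound for the whole dividing stage is known.

Our purpose is to find how many rank-one updates the dividing stage really needs. A *dividing* of $A$ with *shift* $\tau\in\mathbb R$ is a representation

$$\phi_\tau(A):=A(I-\tau A)^{-1}=\operatorname{diag}(\hat D_a:\ a\text{ a leaf})+\sum_{p\text{ nonleaf}}W_p,\tag{1.1}$$

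where $W_p$ is any symmetric matrix supported on the diagonal block of the tree node $p$. The matrices $\phi_\tau(A)$ and $A$ have the same eigenvectors, and [13, 15] use $\tau=0$. With $l(p)$ the level of $p$, the *weighted rank* of the dividing is

$$\nu=\sum_p2^{-l(p)}k_p,\qquad k_p=\operatorname{rank}W_p.\tag{1.2}$$

Then $n\nu$ is the total order of the secular equations to be solved. For a perfect tree of depth $L\ge2$ with equal leaves of size at least $r$, the main results are as follows.

1. Every real symmetric matrix of HSS rank $r$ has a shifted dividing with $\nu\le\frac23rL+\frac14r$, compared with $rL$ in [13, 15]. The reason is that one update can serve both children, so that a node and its two children need total rank $2r$ instead of $3r$ (Theorems 3.3 and 4.3).
2. For leaves of size $O(r)$, this dividing is computed in $O(r^2n)$ operations. A random shift gives norm growth $O(n)$ with probability at least $1/2$. If the shift may change from node to node, the growth can be made $O(r)$ (Theorem 4.3 and Remark 4.4).
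3. For almost all $r\times r$ generators, every dividing along the given tree has $\nu\ge(\frac23r-\frac16)L+\frac16r$. This covers arbitrary symmetric updates, arbitrary shifts, and arrowhead steps like those in [10] (Theorem 5.2).
4. Each of the shift, the indefinite updates, and the restriction to real matrices is needed for the first result (Section 6).

For example, with $r=32$ and $L=8$, SuperDC has $\nu=256$, while the optimum for almost every matrix lies between $174$ and $179$. We work in exact arithmetic and do not count savings from deflation. The lower bound does not concern eigensolvers of other types.

Several of our tools are classical. Lagrangian subspaces as boundary conditions, and the resolvent formulas of Section 4, come from the extension theory of symmetric operators [2]. Lemma 3.1 uses the argument by which Krylov spaces of skew-Hamiltonian matrices are isotropic [12], and it is related to results on common isotropic subspaces of alternating forms [4, 8]. Identity (5.1) is a gate property in the sense of [7]. Parameter counts for diagonal plus low-rank matrices go back to Ledermann [11] and Shapiro [14].

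Section 2 reviews the eigensolver and its costs. Section 3 gives the new dividing strategy, and Section 4 gives its matrix form and norm bounds. Section 5 proves the lower bound. Section 6 contains examples, and Section 7 concludes the paper.

The following notation is used throughout.

- The tree is a perfect binary tree with its root at level $0$ and its leaves at level $L\ge2$. Each leaf has $m\ge r$ indices, so $n=2^Lm$.
- A node $q$ has level $l(q)$ and $n_q=2^{-l(q)}n$ indices. The letter $p$ denotes a nonleaf node, and $i,j$ denote its children.
- A matrix or vector associated with a node is padded with zeros when needed.
- $\|\cdot\|$ is the 2-norm, and $t_+=\max(t,0)$.

## 2. Review of the superfast divide-and-conquer eigensolver

The diagonal blocks $D_q$ of a symmetric HSS matrix $A=D_{\rm root}$ satisfy

$$D_p=\operatorname{diag}(D_i,D_j)+\mathbf U_p\mathbf B_p\mathbf U_p^T,\qquad U_p=\mathbf U_p\mathbf R_p,\tag{2.1}$$

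where

$$\mathbf U_p=\operatorname{diag}(U_i,U_j),\qquad \mathbf B_p=\begin{pmatrix}0&B_p\\B_p^T&0\end{pmatrix},\qquad \mathbf R_p=\begin{pmatrix}R_i\\R_j\end{pmatrix}.$$

The stored generators are all the $B_p,R_q$ and the leaf matrices $D_a,U_a$. We suppose $U_q$ has full column rank $r_q\le r$, with $r_{\rm root}=0$.

### 2.1. Dividing stage

The representation (1.1) is equivalent to the recursion

$$\hat D_{\rm root}=\phi_\tau(A),\qquad \hat D_p=\operatorname{diag}(\hat D_i,\hat D_j)+W_p.\tag{2.2}$$

In [13, 15], the off-diagonal block of $\hat D_p$ has the form $U_i\hat B_pU_j^T$. Up to an exchange of $i$ and $j$, the update is

$$W_p=\mathbf U_p\begin{pmatrix}X&\hat B_p\\ \hat B_p^T&\hat B_p^TX^{-1}\hat B_p\end{pmatrix}\mathbf U_p^T,\tag{2.3}$$

with $X=I$ in [15] and $X=\|\hat B_p\|I$ in [13]. For $r\times r$ generators, this gives $r$ rank-one updates at each node, so $\nu=rL$.

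### 2.2. Conquering stage

The leaf blocks are diagonalized directly. Each $W_p$ is then written as a sum of $k_p$ terms $\pm zz^T$, which are absorbed one at a time by solving secular equations. A negative term is handled by negating the problem. Each term contributes an orthogonal Cauchy-like factor of order $n_p$ to the eigenmatrix. In [13], such a factor is stored as five vectors and applied by the FMM in $O(n_p)$ flops at a fixed accuracy.

Without deflation, these factors take storage $5n\nu$, and applying all of them to a vector costs $O(n\nu)$ flops. In addition, each update vector at $p$ must be multiplied by the factors formed earlier in the subtree of $p$. Each pair of updates on a common root-to-leaf path causes one such product, of the order of the deeper node. The total order of these products is therefore

$$m\sum_{a\text{ a leaf}}\binom{\nu_a}{2},\qquad \nu_a=\sum_{p\text{ an ancestor of }a}k_p.\tag{2.4}$$

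This is the $O(r^2n\log^2n)$ term of the complexity.

## 3. Dividing strategy with reduced update ranks

Any invertible symmetric $X$ can be used in (2.3). We would like to choose it so that the off-diagonal blocks of both $\hat D_i$ and $\hat D_j$ lose rank. One condition involves $X$ and the other involves $X^{-1}$, and a solution may exist only at infinity. Both difficulties are resolved by working with graphs of matrices.

### 3.1. Lagrangian form of the dividing stage

Give $P_q=\mathbb R^{n_q}\times\mathbb R^{n_q}$ the symplectic form

$$\omega\big((x,y),(x',y')\big)=x^Ty'-y^Tx'.$$

Then $P_p=P_i\oplus P_j$. All direct sums of symplectic spaces below are $\omega$-orthogonal. For a subspace $V$, let $V^\omega$ be its $\omega$-orthogonal complement. The subspace is *isotropic* if $V\subseteq V^\omega$, *Lagrangian* if $V=V^\omega$, and *nondegenerate* if its radical $V\cap V^\omega$ is zero.

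The graph $\operatorname{gr}X=\{(x,Xx)\}$ is Lagrangian exactly when $X$ is symmetric. For Lagrangian subspaces, let

$$d(\Gamma,\Lambda)=\dim\Gamma-\dim(\Gamma\cap\Lambda).$$

This is a metric. It is additive over direct sums, and $d(\operatorname{gr}X,\operatorname{gr}Y)=\operatorname{rank}(X-Y)$.

A *Lagrangian dividing* of $A$ is a choice of a Lagrangian subspace $\Gamma_q\subset P_q$ for every node, with $\Gamma_{\rm root}=\operatorname{gr}A$. Its ranks are

$$k_p=d(\Gamma_p,\Gamma_i\oplus\Gamma_j),$$

and $\nu,\nu_a$ are defined from these ranks as before.

The map $\Phi_\tau(x,y)=(x-\tau y,y)$ preserves $\omega$ and each $P_q$, and it takes $\operatorname{gr}A$ to $\operatorname{gr}\phi_\tau(A)$. Thus every dividing (2.2) gives a Lagrangian dividing $\Gamma_q=\Phi_{-\tau}(\operatorname{gr}\hat D_q)$ with the same ranks. Arrowhead steps are also included. Deleting row and column $t$ of $X$ corresponds to $\{(x,Xx+ce_t):x_t=0,\ c\in\mathbb R\}$, which is at distance one from $\operatorname{gr}X$.

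The HSS structure enters through the isotropic subspaces

$$\mathcal N_q=\{(x,D_qx):U_q^Tx=0\}\subset P_q.$$

By (2.1),

$$\dim\mathcal N_q=n_q-r_q,\qquad \mathcal N_i\oplus\mathcal N_j\subseteq\mathcal N_p,\qquad \mathcal N_{\rm root}=\operatorname{gr}A.\tag{3.1}$$

We call a Lagrangian dividing *compatible* if $\Gamma_q\supseteq\mathcal N_q$ for all $q$.

We also need symplectic reduction. If $K$ is isotropic, then $K^\omega/K$ is symplectic, and a subspace $V$ reduces to

$$V_K=\big((V\cap K^\omega)+K\big)/K.$$

Taking complements shows that $(V_K)^\omega=(V^\omega)_K$, so Lagrangian subspaces reduce to Lagrangian subspaces. Those that contain $K$ correspond bijectively to the Lagrangian subspaces of $K^\omega/K$. For a Lagrangian $\Lambda\supseteq K$ and any $V$, the quotient map takes $\Lambda\cap V$ onto $\Lambda_K\cap V_K$ with kernel $K\cap V$. Hence

$$\dim(\Lambda\cap V)=\dim(K\cap V)+\dim(\Lambda_K\cap V_K).\tag{3.2}$$

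### 3.2. One update for two children

A Lagrangian subspace can contain at most half of a nondegenerate subspace. We first show that it can contain about half of each of two arbitrary subspaces. Let

$$e(\ell,V)=2\dim(\ell\cap V)-\dim V.$$

**Lemma 3.1.** *For any subspaces $V,V'$ of a real symplectic space $S$, there is a Lagrangian subspace $\ell$ with*

$$e(\ell,V)+e(\ell,V')\ge0,\qquad e(\ell,V)\ge-1,\qquad e(\ell,V')\ge-1.$$

*Proof.* We show by induction on $\dim S$ that every ordered pair $(V,V')$ admits a Lagrangian $\ell$ with

$$e(\ell,V)\ge0,\qquad e(\ell,V')\ge-1.\tag{3.3}$$

This suffices because $e(\ell,V)$ has the parity of $\dim V$. If both dimensions are even, both values in (3.3) are nonnegative. Otherwise, we order the pair so that $\dim V$ is odd, and then $e(\ell,V)\ge1$.

Let $K$ be the line spanned by a vector $z\ne0$, and let $\ell\supseteq K$ be Lagrangian. For a subspace $Y$, put $\alpha=\dim(K\cap Y)$ and $\beta=\dim Y-\dim(Y\cap K^\omega)$. Then $\dim Y_K=\dim Y-\alpha-\beta$, and (3.2) gives

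$$e(\ell,Y)=e(\ell_K,Y_K)+\alpha-\beta.\tag{3.4}$$

Here $\alpha-\beta\ge-1$ always, and $\alpha-\beta=1$ if $z$ is in the radical of $Y$.

*Case 1: $V$ is degenerate.* Take $z$ in its radical. Apply the induction hypothesis to the ordered pair $(V'_K,V_K)$, and let $\ell$ be the preimage of the resulting subspace. Then (3.4) gives (3.3).

*Case 2: $V$ is nondegenerate and $V'$ is degenerate.* Take $z$ in the radical of $V'$ and apply the induction hypothesis to $(V_K,V'_K)$. Then $e(\ell,V')\ge0$ and $e(\ell,V)\ge-1$. Since $\dim V$ is even, $e(\ell,V)\ge0$.

*Case 3: both are nondegenerate.* This includes $S=0$. Let $J$ be the involution equal to $I$ on $V$ and $-I$ on $V^\omega$, and define $J'$ from $V'$ in the same way. Both are self-adjoint for $\omega$, that is, $\omega(Jx,y)=\omega(x,Jy)$.

Suppose $E$ is isotropic, invariant under $J$ and $J'$, and not Lagrangian. Then $E^\omega$ is also invariant, so there is $x\in E^\omega\setminus E$ with $Jx=\pm x$. For any word $w$ in $J,J'$, we have $wx=\pm w'x$, where $w'$ is an alternating word of odd length. Such a word is a palindrome and is therefore self-adjoint. It follows that

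$$\omega(x,w'x)=\omega(w'x,x)=-\omega(x,w'x),$$

so $\omega(x,wx)=0$. The adjoint of a word is again a word, so $\omega(w_1x,w_2x)=0$ for all words $w_1,w_2$. Thus $E$ and the vectors $wx$ span a larger invariant isotropic subspace.

Starting from $E=0$, we reach an invariant Lagrangian subspace $\ell$. It splits as $(\ell\cap V)\oplus(\ell\cap V^\omega)$. The two parts have dimensions at most $\frac12\dim V$ and $\frac12\dim V^\omega$, so equality holds in both. Hence $e(\ell,V)=0$, and likewise $e(\ell,V')=0$. ∎

For a Lagrangian subspace $\Gamma$ and a symplectic summand $P'$ of its ambient space, let

$$c(\Gamma,P')=\tfrac12\dim P'-\dim(\Gamma\cap P').$$

For the graph of a matrix and $P'=P_q$, this is the rank of the off-diagonal block column of $q$. The next lemma is the basic dividing step.

**Lemma 3.2.** *Let $\Gamma$ be Lagrangian in $P_i\oplus P_j$.*

*(a) We have $c(\Gamma,P_i)=c(\Gamma,P_j)=:k$. There are Lagrangian subspaces $\Gamma_i\supseteq\Gamma\cap P_i$ of $P_i$ and $\Gamma_j\supseteq\Gamma\cap P_j$ of $P_j$ with $d(\Gamma,\Gamma_i\oplus\Gamma_j)=k$.*

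*(b) Suppose also that $P_i=P_1\oplus P_2$ and $P_j=P_3\oplus P_4$, and put $c_a=c(\Gamma,P_a)$. Then the subspaces in (a) can be chosen so that $k_i=c(\Gamma_i,P_1)$ and $k_j=c(\Gamma_j,P_3)$ satisfy*

$$k+k_i+k_j\le\tfrac12(c_1+c_2+c_3+c_4),$$

$$k+2k_i\le c_1+c_2+1,\qquad k+2k_j\le c_3+c_4+1.$$

*Proof.* (a) Let $K_i=\Gamma\cap P_i$ and $K_j=\Gamma\cap P_j$, with complements taken in $P_i$ and $P_j$, respectively. A vector of $P_i$ is $\omega$-orthogonal to $\Gamma$ exactly when it lies in $K_i$. So the projection of $\Gamma$ to $P_i$ has image $K_i^\omega$ and kernel $K_j$, and similarly for $P_j$. The projections thus induce isomorphisms

$$K_i^\omega/K_i\ \cong\ \Gamma/(K_i\oplus K_j)\ \cong\ K_j^\omega/K_j.\tag{3.5}$$

The outer spaces have dimensions $2c(\Gamma,P_i)$ and $2c(\Gamma,P_j)$, which proves the first claim.

Identify the three spaces in (3.5) with one space $S$ of dimension $2k$. Since $\Gamma$ is isotropic, the forms on the two outer spaces differ only in sign, so they have the same Lagrangian subspaces. For any such subspace $\ell$, let $\Gamma_i\subseteq K_i^\omega$ and $\Gamma_j\subseteq K_j^\omega$ be its preimages. Then $\Gamma\cap(\Gamma_i\oplus\Gamma_j)$ is the preimage of $\ell$ in $\Gamma$, which has codimension $k$.

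(b) Let $V=(P_1)_{K_i}$ and $V'=(P_3)_{K_j}$, viewed in $S$. Then $V^\omega=(P_2)_{K_i}$. Part (a) applied to $\Gamma_i$ gives $k_i=c(\Gamma_i,P_1)=c(\Gamma_i,P_2)$. Since $K_i\cap P_a=\Gamma\cap P_a$ for $a=1,2$, (3.2) gives

$$k_i=c_1-\dim(\ell\cap V)=c_2-\dim(\ell\cap V^\omega).$$

Also, $\ell\cap V^\omega=(\ell+V)^\omega$ has dimension $k-\dim V+\dim(\ell\cap V)$. Adding the two expressions for $k_i$, and treating $k_j$ in the same way, we get

$$k+2k_i=c_1+c_2-e(\ell,V),\qquad k+2k_j=c_3+c_4-e(\ell,V').$$

Now choose $\ell$ by Lemma 3.1. ∎

### 3.3. Overall dividing process

Starting with $\Gamma_{\rm root}=\operatorname{gr}A$, we traverse the tree from the top down. We apply Lemma 3.2(b) at levels $0,\dots,L-2$ and Lemma 3.2(a) at level $L-1$.

**Theorem 3.3.** *For every real symmetric $A$ of HSS rank at most $r$, this process gives a compatible Lagrangian dividing with $k_{\rm root}\le r$ and*

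$$k_p+k_i+k_j\le2r,\qquad k_p+2\max(k_i,k_j)\le2r+1\qquad(l(p)\le L-2).\tag{3.6}$$

*Consequently,*

$$\nu\le\frac{2r}{3}L+\frac r4,\qquad \max_a\nu_a\le\frac{2r+1}{3}L+\frac r4,\qquad \sum_pk_p\le\frac r3\,(2^{L+1}-1).\tag{3.7}$$

*Proof.* Suppose $\Gamma_p\supseteq\mathcal N_p$, which is true at the root. By (3.1), $\Gamma_p\cap P_q\supseteq\mathcal N_q$ for every descendant $q$ of $p$. Hence $c(\Gamma_p,P_q)\le r$, and Lemma 3.2 returns $\Gamma_i\supseteq\mathcal N_i$ and $\Gamma_j\supseteq\mathcal N_j$. The numbers $k_i,k_j$ in that lemma are the ranks subsequently used at $i$ and $j$. This proves the compatibility, the bound at the root, and (3.6).

Now let $\varepsilon_0,\dots,\varepsilon_{L-1}$ be any numbers with $\varepsilon_0\le r/3$ and $\varepsilon_l+\frac12\varepsilon_{l-1}\le0$ for $l\ge1$. The weights $w_l=\frac23\big(1-(-\frac12)^{L-l}\big)$ are nonnegative and satisfy $w_l+\frac12w_{l+1}=1$, $w_L=0$, and $w_0\le\frac34$. Therefore

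$$\sum_{l=0}^{L-1}\varepsilon_l=w_0\varepsilon_0+\sum_{l=1}^{L-1}w_l\big(\varepsilon_l+\tfrac12\varepsilon_{l-1}\big)\le\frac r4.\tag{3.8}$$

Let $\bar k_l$ be the average rank at level $l$. Averaging the first inequality of (3.6) gives $\bar k_l+2\bar k_{l+1}\le2r$. So (3.8) applies to $\varepsilon_l=\bar k_l-\frac{2r}3$ and bounds $\nu=\sum_l\bar k_l$. By the second inequality of (3.6), it also applies to the numbers $k_p-\frac{2r+1}3$ along any path, which bounds $\nu_a$.

Finally, partition the $2^L-1$ nonleaf nodes into triples consisting of a node and its children, leaving out the root if $L$ is odd. Each triple has total rank at most $2r$, and the last bound follows. ∎

When the first inequality of (3.6) is always an equality and $k_{\rm root}=r$, the average ranks are $r,\frac12r,\frac34r,\frac58r,\dots$, with limit $\frac23r$.

## 4. Shifting, norm control, and generator computations

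The subspaces $\Gamma_q$ need not be graphs, and they may be graphs of very large matrices. We show that a shift removes both problems, and then that the process can be carried out on the generators. In this section $A$ is scaled so that $\|A\|\le1$, and $|\tau|\le\frac12$. On $[-1,1]$, the derivative of $\phi_\tau$ then lies in $[\frac49,4]$, so recovering the eigenvalues of $A$ from those of $\phi_\tau(A)$ is well conditioned.

### 4.1. Norms of the shifted blocks

**Proposition 4.1.** *Consider any compatible Lagrangian dividing. For each node $q$, there is a set $\Sigma_q$ of at most $r_q$ real numbers such that, for $\tau\in[-\frac12,\frac12]\setminus\Sigma_q$, the subspace $\Phi_\tau(\Gamma_q)$ is the graph of a symmetric matrix $\hat D_q(\tau)$ with*

$$\|\hat D_q(\tau)\|\le\max\{2,\ 1/\operatorname{dist}(\tau,\Sigma_q)\}.$$

*The eigenvectors of $\hat D_q(\tau)$ do not depend on $\tau$.*

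*Proof.* Let $\mathcal Y$ be the projection of $\Gamma_q$ to its first component. Since $\Gamma_q$ is Lagrangian, it equals $\{(x,Yx+w):x\in\mathcal Y,\ w\perp\mathcal Y\}$ for a symmetric operator $Y$ on $\mathcal Y$. Diagonalizing $Y$ gives an orthonormal basis $\{u_s\}$ of $\mathbb R^{n_q}$ such that $\Gamma_q$ is spanned by vectors $(\alpha_su_s,\beta_su_s)$ with $\alpha_s^2+\beta_s^2=1$.

Every nonzero vector in the span of those with $|\beta_s|>|\alpha_s|$ has $\|y\|>\|x\|$. Every vector in $\mathcal N_q$ has $\|y\|\le\|x\|$, and $\mathcal N_q$ has codimension $r_q$ in $\Gamma_q$. So at most $r_q$ indices have $|\beta_s|>|\alpha_s|$. Let $\Sigma_q$ consist of their ratios $\alpha_s/\beta_s$.

For $\tau\notin\Sigma_q$, the subspace $\Phi_\tau(\Gamma_q)$ is the graph of the matrix with eigenvectors $u_s$ and eigenvalues $\beta_s/(\alpha_s-\tau\beta_s)$. Their moduli are at most $2$ when $|\beta_s|\le|\alpha_s|$, and at most $1/\operatorname{dist}(\tau,\Sigma_q)$ otherwise. ∎

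Since $\Phi_\tau$ preserves $d$ and direct sums, these matrices satisfy (2.2) with $\operatorname{rank}W_p=k_p$.

### 4.2. Structured form of the updates

We have $\mathcal N_q^\omega=\{(x,D_qx+U_qf_q):x\in\mathbb R^{n_q},\ f_q\in\mathbb R^{r_q}\}$. With $g_q=U_q^Tx$, the coordinates $(g_q,f_q)$ identify $\mathcal N_q^\omega/\mathcal N_q$ with the standard symplectic space $\mathbb R^{2r_q}$. A compatible $\Gamma_q$ is thus described by two $r_q\times r_q$ matrices $G_q,F_q$, with $\binom{G_q}{F_q}$ of full column rank:

$$\Gamma_q=\{(x,D_qx+U_qF_qv):\ U_q^Tx=G_qv,\ v\in\mathbb R^{r_q}\}.\tag{4.1}$$

By (2.1), the coordinates of a vector of $\mathcal N_p^\omega$ at $p$ and at its children are related by

$$\binom{f_i}{f_j}=\mathbf B_p\binom{g_i}{g_j}+\mathbf R_pf_p,\qquad g_p=\mathbf R_p^T\binom{g_i}{g_j}.\tag{4.2}$$

For the shifted matrix, define

$$\tilde U_q=(I-\tau D_q)^{-1}U_q,\qquad M_q=U_q^T\tilde U_q,$$

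and let $\tilde{\mathbf U}_p=\operatorname{diag}(\tilde U_i,\tilde U_j)$ and $\mathbf M_p=\operatorname{diag}(M_i,M_j)$.

**Proposition 4.2.** *The shifted bases are nested:*

$$\tilde U_p=\tilde{\mathbf U}_p\tilde{\mathbf R}_p,\qquad \tilde{\mathbf R}_p=(I-\tau\mathbf B_p\mathbf M_p)^{-1}\mathbf R_p,\qquad M_p=\mathbf R_p^T\mathbf M_p\tilde{\mathbf R}_p.\tag{4.3}$$

*For a compatible Lagrangian dividing and $\tau\in[-\frac12,\frac12]\setminus\bigcup_q\Sigma_q$,*

$$\hat D_q(\tau)=\phi_\tau(D_q)+\tilde U_qH_q\tilde U_q^T,\qquad H_q=F_q(G_q-\tau M_qF_q)^{-1},\tag{4.4}$$

*and $W_p=\tilde{\mathbf U}_pC_p\tilde{\mathbf U}_p^T$, where the symmetric matrix*

$$C_p=\mathbf B_p(I-\tau\mathbf M_p\mathbf B_p)^{-1}+\tilde{\mathbf R}_pH_p\tilde{\mathbf R}_p^T-\operatorname{diag}(H_i,H_j)\tag{4.5}$$

*has rank $k_p$. The middle term is absent at the root.*

*Proof.* By (2.1), $(I-\tau D_p)\tilde{\mathbf U}_p=\mathbf U_p(I-\tau\mathbf B_p\mathbf M_p)$. The left side has full column rank, so the last factor is invertible and (4.3) follows.

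For $(x,y)$ in (4.1), put $\xi=x-\tau y$. Then $x=(I-\tau D_q)^{-1}\xi+\tau\tilde U_qF_qv$. Substituting shows that $\Phi_\tau(\Gamma_q)$ consists of the pairs $(\xi,y)$ with

$$(G_q-\tau M_qF_q)v=\tilde U_q^T\xi,\qquad y=\phi_\tau(D_q)\xi+\tilde U_qF_qv.$$

Since this subspace is a graph, the first equation is solvable for every $\xi$. As $\tilde U_q^T$ is onto, $G_q-\tau M_qF_q$ is invertible, and we get (4.4).

The same calculation with $\operatorname{diag}(D_i,D_j),\mathbf U_p,I,\mathbf B_p$ in place of $D_q,U_q,G_q,F_q$ gives

$$\phi_\tau(D_p)=\operatorname{diag}\big(\phi_\tau(D_i),\phi_\tau(D_j)\big)+\tilde{\mathbf U}_p\mathbf B_p(I-\tau\mathbf M_p\mathbf B_p)^{-1}\tilde{\mathbf U}_p^T.$$

Inserting this and (4.4) into (2.2) gives (4.5). Since $\tilde{\mathbf U}_p$ has full column rank, $C_p$ inherits the symmetry and the rank of $W_p$. ∎

### 4.3. Overall algorithm and complexity

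The dividing stage has two passes. The first finds all $G_q,F_q$ from the top down by Lemma 3.2. The second chooses $\tau$ and evaluates (4.3)–(4.5) from the bottom up.

**Theorem 4.3.** *Let $A$ be real symmetric with HSS rank at most $r$ and $\|A\|\le1$.*

*(a) For all $\tau\in[-\frac12,\frac12]$ with fewer than $2n$ exceptions, $A$ has a dividing (1.1) whose ranks satisfy (3.6) and (3.7).*

*(b) If $m=O(r)$, the leaf matrices $\hat D_a,\tilde U_a$ and all $\tilde{\mathbf R}_p,C_p$ can be computed in $O(r^2n)$ exact arithmetic operations.*

*(c) For $\tau$ uniform in $[-\frac12,\frac12]$, we have $\max_q\|\hat D_q\|\le8n$ with probability at least $\frac12$. For each fixed $p$, the matrices $\hat D_p,\hat D_i,\hat D_j$ all have norm at most $12r$ with probability at least $\frac12$.*

*Proof.* Take the Lagrangian dividing of Theorem 3.3. The sets $\Sigma_q$ contain at most $r(2^{L+1}-2)<2n$ points in total, which gives (a). The shifts within distance $1/t$ of a set of $s$ points have measure at most $2s/t$. This and Proposition 4.1 give (c).

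For (b), the second pass costs $O(r^3)$ per node, and there are $O(n/r)$ nodes. It remains to bound the first pass. At a node $p$, we reduce by the sum of the $\mathcal N_a$ over its grandchildren, or over its children when $l(p)=L-1$. By (3.2), this preserves the quantities $c$ and $d$ in Lemma 3.2. The reduced space has dimension at most $8r$, and (4.2) converts between its coordinates and those at $p,i,j$. Apart from Lemma 3.1, the step is thus a bounded number of dense matrix operations of order $O(r)$.

The proof of Lemma 3.1 can also be executed in $O(r^3)$ operations. In Cases 1 and 2, represent each of $V,V'$ by a spanning set of its radical and a symplectic basis of a complement. To intersect it with $K^\omega$, consider the functional $\omega(z,\cdot)$.

- If the functional is nonzero on one of the radical vectors, subtract multiples of that vector from the others to annihilate the functional on them, and discard it.
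- Otherwise, unless the functional vanishes on the whole subspace, $O(r)$ symplectic plane rotations make it vanish on all basis vectors but one. Discard that vector and move its partner to the radical.

Passing to $K^\omega/K$ takes $O(r)$ further rotations of the coordinates. So each of the $O(r)$ reductions costs $O(r^2)$. In Case 3, append $x,J'x,JJ'x,\dots$ to $E$ until the first linear dependence, at which point the span is invariant. This costs $O(r^2)$ per vector. ∎

Writing out the update vectors costs $O(r^2nL)$ operations, as it does for (2.3). If they are taken from spectral decompositions of the $W_p$, every partially updated matrix at $p$ has norm at most three times the largest of $\|\hat D_p\|,\|\hat D_i\|,\|\hat D_j\|$. The growth bound is therefore linear in $n$, like the one in [13].

The conquering stage of Section 2.2 now applies without further change. By (3.7), the storage of its Cauchy-like factors is at most $\frac23+\frac1{4L}$ times the storage with ranks $r$. The count (2.4) is at most $\frac49+o(1)$ times its value with ranks $r$, as $r,L\to\infty$.

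**Remark 4.4.** Since $\hat D_q(\tau')=\phi_{\tau'-\tau}(\hat D_q(\tau))$, the conquering stage can change the shift between nodes by applying a scalar function to the eigenvalues. Each node can then use its own shift, and Theorem 4.3(c) gives the same ranks with all norms $O(r)$, independently of $n$. For $m=O(r)$, a trial shift at $p$ costs $O(r^2n_p)$ operations. With orthonormal $U_q$, the singular values of $\tilde U_q$ lie in $[\frac23,2]$, so by (4.4) the trial can be tested through the norms of $H_p,H_i,H_j$. The expected total cost is $O(r^2nL)$.

## 5. Lower bound for the update ranks

We now show that no dividing does substantially better for a generic matrix. A parameter count does not apply directly, because a rank-one update at $p$ has $n_p$ parameters and $n_p$ may be much larger than $r$. We first show that leaving the HSS bases never helps.

### 5.1. Reduction to compatible dividings

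**Lemma 5.1.** *For every Lagrangian dividing of $A$, there is a compatible one whose weighted rank is no larger.*

*Proof.* Let $K$ be isotropic and $\Gamma$ Lagrangian. Then $\Gamma'=(\Gamma\cap K^\omega)+K$ is Lagrangian. For any Lagrangian $\Lambda\supseteq K$, (3.2) gives

$$d(\Lambda,\Gamma)=d(\Lambda,\Gamma')+\dim K-\dim(K\cap\Gamma).$$

The choice $\Lambda=\Gamma'$ identifies the last two terms with $d(\Gamma',\Gamma)$. Hence

$$d(\Lambda,\Gamma)=d(\Lambda,\Gamma')+d(\Gamma',\Gamma).\tag{5.1}$$

Given a Lagrangian dividing, put $\Gamma'_q=(\Gamma_q\cap\mathcal N_q^\omega)+\mathcal N_q$ and $h_q=d(\Gamma_q,\Gamma'_q)$. Then $h_{\rm root}=0$, and the $\Gamma_q'$ form a compatible dividing with some ranks $k'_p$. Apply (5.1) with $K=\mathcal N_i\oplus\mathcal N_j$, $\Gamma=\Gamma_i\oplus\Gamma_j$, and $\Lambda=\Gamma'_p$, which contains $K$ by (3.1). With the triangle inequality, this gives

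$$k'_p+h_i+h_j=d(\Gamma'_p,\Gamma_i\oplus\Gamma_j)\le h_p+k_p.$$

Multiply by $2^{-l(p)}$ and sum over $p$. For a nonroot node $q$, the term $h_q$ has weight $2^{1-l(q)}$ on the left and at most $2^{-l(q)}$ on the right. Thus $\sum_p2^{-l(p)}k'_p\le\sum_p2^{-l(p)}k_p$. ∎

### 5.2. Levelwise parameter count

We use two standard facts [3, Section 2.8]. A polynomial image of a semialgebraic set is semialgebraic and has no larger dimension. A semialgebraic subset of a Euclidean space that is not of full dimension lies in the zero set of a nonzero polynomial.

**Theorem 5.2.** *Fix $r\ge1$ and $L\ge2$, and let all the $R,B$ generators be real $r\times r$ matrices. There is a nonzero polynomial $\pi$ in their entries with the following property. Suppose $\pi(R,B)\ne0$ and the leaf generators $U_a$ have full column rank $r$. Then every Lagrangian dividing of $A$, and in particular every dividing (1.1) with any shift, satisfies*

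$$\nu\ge\Big(\frac{2r}3-\frac16\Big)L+\frac r6.$$

*Proof.* For symmetric $2r\times2r$ matrices $C_p$, consider $\sum_p\mathbf U_pC_p\mathbf U_p^T$ plus a leaf-level block diagonal matrix. By the nesting of the bases, this is an HSS matrix with the same $U,R$ generators and with

$$B_p=C_p^{(12)}+\beta_p\big(R,\ \{C_q:q\text{ a proper ancestor of }p\}\big).\tag{5.2}$$

Here $C_p^{(12)}$ is the upper right $r\times r$ block of $C_p$, and $\beta_p$ is a polynomial map that does not involve the leaf generators.

For a list $\mathbf k=(k_p)$ of integers in $[0,2r]$, let $\mathcal X_{\mathbf k}$ be the semialgebraic set of all $(R,B)$ that satisfy (5.2) for some symmetric $C_p$ with $\operatorname{rank}C_p\le k_p$. For each $\mathcal X_{\mathbf k}$ that is not of full dimension, choose a nonzero polynomial vanishing on it. Let $\pi$ be the product of these finitely many polynomials and all the $\det R_q$.

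Suppose $\pi(R,B)\ne0$. Then all $U_q$ have full column rank. By Lemma 5.1, it suffices to consider a compatible dividing. Let $\mathbf k$ be its ranks.

For all small $\tau\ne0$, Propositions 4.1 and 4.2 apply. (The scaling of $A$ only changes the admissible range of $\tau$.) They show that $k_p\le2r$ and that $\phi_\tau(A)$ has bases $\tilde U_q$ and generators $(\tilde R,\tilde B)\in\mathcal X_{\mathbf k}$. As $\tau\to0$, we have $\tilde U_q\to U_q$, $\tilde R_q\to R_q$, and

$$\tilde U_i\tilde B_p\tilde U_j^T\to U_iB_pU_j^T.$$

Hence $\tilde B_p\to B_p$, and $(R,B)$ is in the closure of $\mathcal X_{\mathbf k}$. By the choice of $\pi$, the set $\mathcal X_{\mathbf k}$ has full dimension.

Fix $0\le l\le L-1$. The projection of $\mathcal X_{\mathbf k}$ to $R$ and the $B_p$ with $l(p)\le l$ also has full dimension. By (5.2), these $B_p$ are determined by $R$ and the following data:

- the symmetric matrices $C_p$ with $l(p)<l$, each in a set of dimension $2rk_p-\binom{k_p}2$;
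- the blocks $C_p^{(12)}$ with $l(p)=l$, each of rank at most $k_p$ and so in a set of dimension $r^2-(r-k_p)_+^2$.

Each $B_p$ has $r^2$ entries. Comparing dimensions, we get

$$\sum_{l(p)<l}\Big[\frac{k_p(k_p+1)}2-(r-k_p)^2\Big]\ \ge\ \sum_{l(p)=l}(r-k_p)_+^2.\tag{5.3}$$

For $l=0$, this says that $k_{\rm root}\ge r$.

Multiply (5.3) by $2^{-l}$ for $l\le L-2$ and by $2^{2-L}$ for $l=L-1$, and add. On the left, a node with $l(p)\le L-2$ receives total weight $2^{-l(p)}$. Put $\rho=r+\frac12$, $x_p=k_p+\frac12$, and

$$\chi(x)=\frac{x^2}2-(\rho-x)^2-(\rho-x)_+^2.$$

Since $k_p(k_p+1)\le x_p^2$, we obtain

$$\sum_{l(p)\le L-2}2^{-l(p)}\chi(x_p)\ -\sum_{l(p)=L-1}2^{-l(p)}\cdot2(\rho-x_p)_+^2\ \ge\ 0.\tag{5.4}$$

Let $t(x)=2\rho(x-\frac23\rho)$. We bound the terms of (5.4) as follows.

- The function $\chi$ is concave and $t$ is its tangent at $\frac23\rho$, so $\chi\le t$ everywhere.
- The difference $t-\chi$ increases beyond $\frac23\rho$ and equals $\rho^2/6$ at $\rho$. Since $x_{\rm root}\ge\rho$, we have $\chi(x_{\rm root})\le t(x_{\rm root})-\rho^2/6$.
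- The function $-2(\rho-x)_+^2$ is concave, so it is at most its tangent at $\frac12\rho$, which is $t(x)-\rho^2/6$.

The weights at each level sum to one, and $\sum_p2^{-l(p)}x_p=\nu+L/2$. Therefore

$$2\rho\Big(\nu+\frac L2-\frac{2\rho}3L\Big)-\frac{\rho^2}3\ge0.$$

This gives $\nu\ge(\frac{2r}3-\frac16)L+\frac r6+\frac1{12}$. ∎

For almost every matrix, the dividing of Section 3 is thus within $\frac L6+\frac r{12}$ of the smallest possible weighted rank.

**Remark 5.3.** The lower bound also holds for all symmetric matrices sufficiently close to such an $A$, whether or not they have HSS rank $r$. The Lagrangian subspaces of each $P_q$ form a compact set, and $d$ is lower semicontinuous. A sequence of counterexamples tending to $A$ would therefore give a counterexample at $A$.

## 6. Examples

We give four exact examples. The first illustrates the saving, and the others show why the hypotheses are needed.

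**Example 1.** Let $L=2$ and $m=r=2$. Let $B_{\rm root}$ and all the leaf generators $U_a,R_a$ equal $I$. For the children $i,j$ of the root and the parameter in (2.3), take

$$B_i=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad B_j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

After the root update, the two coupling generators are

$$B_i-X=B_j-X^{-1}=\begin{pmatrix}0&0\\-2&1\end{pmatrix}.$$

The ranks are $(2,1,1)$ instead of $(2,2,2)$. For any invertible symmetric $X$, we have $\det(B_j-X^{-1})=1+\det X^{-1}$, so $X$ must be indefinite to reduce the rank at $j$.

**Example 2.** The shift cannot be omitted. Let $A$ be the $4\times4$ tridiagonal matrix with zero diagonal and unit off-diagonal entries, with $L=2$ and $m=r=1$. Subtracting any diagonal matrix leaves rank at least $3$, and $k_{\rm root}\ge1$. So $\tau=0$ forces $\nu\ge2$, which exceeds the bound $19/12$ in (3.7).

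For small $\tau\ne0$, delete row and column $2$ of $I-\tau A$, invert, and pad with zeros. The result differs from $(I-\tau A)^{-1}$ by a matrix of rank one. Hence

$$\phi_\tau(A)-\operatorname{diag}\big(0,\,-1/\tau,\,\phi_\tau(D_j)\big)$$

has rank one, where $D_j$ is the trailing $2\times2$ block. The ranks are $(1,0,1)$, and $\nu=3/2$.

For the last two examples, let $m=r$, and let $U$ consist of $2^L$ copies of $I_r$ stacked vertically. Let $U_q$ be its restriction to a nonroot node $q$, and put $\sigma_l=\sum_{l(p)<l}k_p$. Since

$$\nu=\sum_{l=1}^{L-1}2^{-l}\sigma_l+2^{1-L}\sigma_L,$$

we have $\nu\ge rL$ whenever

$$\sigma_l\ge r(2^l-1)\qquad(1\le l\le L).\tag{6.1}$$

Note that $\sigma_l$ is at least the rank of

$$W^{(l)}:=\sum_{l(p)<l}W_p=\phi_\tau(A)-\operatorname{diag}(\hat D_q:l(q)=l).$$

**Example 3.** Positive semidefinite updates allow no saving in the worst case. Let $A=-UU^T$ and $|\tau|\,\|A\|<1$, so that $\phi_\tau(A)=-\gamma UU^T$ with $\gamma>0$. Suppose all $W_p\succeq0$. Then $W^{(l)}+\gamma UU^T$ is block diagonal, and its block at $q$ dominates $\gamma U_qU_q^T$. Its rank is at least $2^lr$, which gives (6.1).

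**Example 4.** Complex Hermitian matrices allow no saving in the worst case, even with indefinite Hermitian updates and any real shift. Let $A$ have $r\times r$ blocks $\mathrm iI$ above the block diagonal, $-\mathrm iI$ below it, and $0$ on it, where $\mathrm i=\sqrt{-1}$. It has HSS rank $r$ with the bases $U_q$.

The matrix $T=A+\mathrm iUU^T$ is upper triangular with nonreal diagonal entries, and

$$\phi_\tau(T)-\phi_\tau(A)=(I-\tau T)^{-1}(T-A)(I-\tau A)^{-1}$$

has rank $r$. The matrix $\phi_\tau(T)-\operatorname{diag}(\hat D_q:l(q)=l)$ is block upper triangular. Its diagonal blocks are $Y_q=\phi_\tau(T_q)-\hat D_q$, where $T_q$ is the block of $T$ at $q$. They satisfy

$$\frac{Y_q-Y_q^*}{2\mathrm i}=(I-\tau T_q)^{-1}U_qU_q^T(I-\tau T_q)^{-*}.$$

The right side is positive semidefinite of rank $r$. Its quadratic form vanishes on $\ker Y_q$, so $\operatorname{rank}Y_q\ge r$. Hence $\operatorname{rank}W^{(l)}\ge2^lr-r$, and (6.1) holds.

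## 7. Conclusions

For real symmetric HSS matrices on perfect trees, about one third of the rank-one updates in the divide-and-conquer eigensolver can be avoided. The freedom in each update is enough to lower the ranks at both children, and a shift keeps the resulting matrices bounded. For generic generators, no dividing along the same tree improves the constant $2/3$ in the weighted rank. For complex Hermitian matrices, and for the positive semidefinite updates of SuperDC, the weighted rank $rL$ is already optimal in the worst case.

The two bounds still differ by $\frac L6+\frac r{12}$, and we do not claim optimality for the unweighted number of secular equations. The norm bounds are also not a rounding error analysis. The first pass makes exact rank decisions, and its floating point implementation and testing remain to be done.

## References

[1] P. Arbenz, *Divide and conquer algorithms for the bandsymmetric eigenvalue problem*, Parallel Comput., 18 (1992).

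[2] J. Behrndt, S. Hassi, and H. de Snoo, *Boundary Value Problems, Weyl Functions, and Differential Operators*, Birkhäuser, 2020.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. Buhler, R. Gupta, and J. Harris, *Isotropic subspaces for skewforms and maximal abelian subgroups of p-groups*, J. Algebra, 108 (1987).

[5] S. Chandrasekaran and M. Gu, *A divide-and-conquer algorithm for the eigendecomposition of symmetric block-diagonal plus semiseparable matrices*, Numer. Math., 96 (2004).

[6] J. J. M. Cuppen, *A divide and conquer method for the symmetric tridiagonal eigenproblem*, Numer. Math., 36 (1981).

[7] A. W. M. Dress and R. Scharlau, *Gated sets in metric spaces*, Aequationes Math., 34 (1987).

[8] D. Goldstein and R. M. Guralnick, *Alternating forms and self-adjoint operators*, J. Algebra, 308 (2007).

[9] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987).

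[10] M. Gu and S. C. Eisenstat, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl., 16 (1995).

[11] W. Ledermann, *On the rank of the reduced correlational matrix in multiple-factor analysis*, Psychometrika, 2 (1937).

[12] V. Mehrmann and D. Watkins, *Structure-preserving methods for computing eigenpairs of large sparse skew-Hamiltonian/Hamiltonian pencils*, SIAM J. Sci. Comput., 22 (2001).

[13] X. Ou and J. Xia, *SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition*, arXiv:2108.04209, 2021. A revised version appeared in SIAM J. Sci. Comput., 44 (2022).

[14] A. Shapiro, *Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis*, Psychometrika, 47 (1982).

[15] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, *Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions*, SIAM J. Sci. Comput., 38 (2016), pp. A1358–A1382.

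[16] J. Xia, S. Chandrasekaran, M. Gu, and X. S. Li, *Fast algorithms for hierarchically semiseparable matrices*, Numer. Linear Algebra Appl., 17 (2010).
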